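# EXACTLY SOLVABLE SECOND-ORDER LEARNING OF PRINCIPAL COMPONENTS ON LIE GROUP

Claude

*Autonomous unpublished manuscript*

Second-order ("mechanical") learning on the orthogonal group is studied for the weighted principal component criterion, with exact covariance and zero initial velocity. When the friction coefficient is 1/t, the learning equation is solved in every dimension by inverting an explicit Toeplitz operator. This structure yields a sharp error bound, valid at all times and for almost every initial connection matrix, which involves the square root of the eigenvalue gap. For a covariance with distinct eigenvalues, we determine the final state and the asymptotic learning curve of every trajectory, including those that end at spurious equilibria. Both are read from Gaussian elimination on the initial matrix. For principal subspace learning, we also give a discrete-time algorithm that preserves orthonormality and, for a step-size below an explicit threshold, obeys a global bound of the same form.

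Keywords: Learning with orthonormality constraints; Lie group; momentum; principal component analysis; isomonodromic deformation.

## 1. Introduction

Learning rules that keep a connection matrix orthonormal were divided by Fiori[7] into first-order rules, which follow a gradient, and second-order rules, which move the matrix like a rigid body subject to a potential and to friction. The basic first-order rule is well understood: Oja's subspace flow[13] has an explicit solution, which shows where each trajectory ends and how fast it gets there.[24]

Less is known about second-order learning. Section 4.2 of Ref. 7 asks for a closed-form solution, meets a damped pendulum already for one neuron with two inputs, and continues by linearization. The energy argument of that paper concerns stability. It does not tell which equilibrium a given network reaches, or how long the network stays near the saddle points.

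We answer these questions for principal component learning in arbitrary dimension, after replacing the constant friction with the friction 1/t. With this choice the initial connection matrix becomes a conserved quantity of an associated linear differential equation, and the state at any time can be compared directly with it.

### 1.1. *Formalization of the learning problem*

Consider a linear layer with $p$ inputs, $q\le p$ neurons and connection matrix $M$, with $M^TM=I_q$. For the analysis we use an eigenbasis of the input covariance, so that
$$C=\mathrm{diag}(c_1,\dots,c_p),\qquad c_1\ge\dots\ge c_p .$$
Complete $M$ to an orthogonal matrix $Q$, and fix weights $W=\mathrm{diag}(w_1,\dots,w_p)$ with $w_1\ge\dots\ge w_p$. If $q<p$, take $w_q>0=w_{q+1}=\dots=w_p$. Then $N=QWQ^T$ depends on $M$ only. The weighted Oja, or Brockett,[3] criterion to be minimized is $U=-\frac12\mathrm{tr}[CN]$, and the learning rule is
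$$\dot Q=BQ,\qquad \dot B=[C,N]-\frac1tB,\qquad Q(0)=Q_0,\quad B(0)=0. \tag{1}$$

The second equation means $B(t)=t^{-1}\int_0^t\tau[C,N(\tau)]\,d\tau$. Picard iteration gives a unique local solution. It is global because $B$ is skew-symmetric, $Q$ stays orthogonal and $B=O(t)$. Moreover,
$$\dot N=[B,N],\qquad \frac{d}{dt}\Big(\tfrac14\|B\|_F^2+U\Big)=-\frac{\|B\|_F^2}{2t}. \tag{2}$$

The braking term of Ref. 7 is $-\mu(BMM^T+MM^TB)$. It equals $-2\mu B$ when $q=p$. It equals $-\mu B$ when $w_1=\dots=w_q$ and $B(0)=0$, since the two diagonal blocks of $Q^TBQ$ then stay zero. In these cases (1) is the mechanical rule of Ref. 7 with $\mu=1/(2t)$ and $\mu=1/t$, respectively. For arbitrary weights it is the rule of Tao and Ohsawa[20] with friction $1/t$.

For $1\le k<p$, let $\Delta_k(Q)$ be the leading principal minor of order $k$, and put
$$\ell_k(Q)=\log\frac1{|\Delta_k(Q)|},\qquad s_k(Q)^2=\sum_{j\le k<i}Q_{ij}^2 .$$
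Both depend only on the span of the first $k$ columns. If $\theta_1,\dots,\theta_k$ are its principal angles with $\mathrm{span}(e_1,\dots,e_k)$, then $s_k^2=\sum\sin^2\theta_j$ and $|\Delta_k|=\prod\cos\theta_j$. Hence
$$s_k^2\le2\ell_k,\qquad\text{and}\qquad \ell_k\le s_k^2\ \text{ whenever } s_k^2\le\tfrac12. \tag{3}$$

Theorem 1 solves (1). Theorem 2 implies that, for all $t>0$,
$$s_k(Q(t))^2\le\frac{4\,\ell_k(Q_0)}{\pi t\sqrt{(c_k-c_{k+1})(w_k-w_{k+1})}}, \tag{4}$$
whenever the two gaps are positive and $\Delta_k(Q_0)\ne0$. For distinct $c_i$, Theorems 3 and 4 give the final state and the asymptotic energy for every $Q_0$. Theorem 5 is a discrete-time version of (4) for equal weights.

### 1.2. *Connections to other theories*

*Momentum methods.* Tao and Ohsawa[20] derived momentum rules on Lie groups and applied them to eigenvalue problems. Kong and Tao[11] proved accelerated rates near a minimum. The accelerated Grassmann algorithm of Alimisis, Vary and Vandereycken[1] is analyzed for starting points within $O(\gamma^{3/4})$ of the solution, where $\gamma$ is the eigenvalue gap. The analysis in Ref. 15 is also local. Theorems 2 and 5 require only that one minor of the initial matrix be non-zero.

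Friction proportional to $1/t$ is familiar from the work of Su, Boyd and Candès,[16] where quadratic criteria in flat space lead to Bessel functions. The difficulties of vanishing friction with non-convex potentials are discussed in Ref. 4. Global square-root dependence on the gap is classical for Lanczos and Chebyshev iterations,[14] and holds for the power method with tuned momentum.[23] We do not claim a better eigensolver complexity than theirs.

*Integrable systems.* The model for our results is Symes' solution of the Toda flow by QR factorization.[18] Without friction, (1) belongs to the integrable family of Neumann systems; see Ref. 6 and its bibliography. With friction $1/t$ it is a real reduction of the isomonodromy equations[10] for two second-order poles. For $p=2$ this is the radial sine-Gordon form of the third Painlevé equation,[8] whose asymptotics are classical.[9] Wang and Xu[21] study the general matrix equations and express their monodromy through asymptotic parameters.

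Thus the linear system of Sec. 2.1 is of a known type, and Theorem 1 applies to it the factorization method for chiral fields.[12] The use of triangular factors to control exponentials in Sec. 3 comes from the method of Deift and Zhou.[5] To our knowledge, the new contributions are the link with learning, the global bounds of Theorems 2 and 5, and the description of all trajectories for $p>2$ in Theorems 3 and 4.

Notation: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the order of symmetric matrices. The vectors $e_i$ form the standard basis, and $[X,Y]=XY-YX$. The volume $\mathrm{vol}(X)=\det(X^*X)^{1/2}$ is the norm of the exterior product of the columns of $X$.

## 2. General Results on the Learning Equation

### 2.1. *An auxiliary linear system*

Fix a solution of (1). For complex $\lambda\ne0$ define
$$L=\lambda C+B+\frac N\lambda,\qquad \Omega=\frac12\Big(\lambda C+B-\frac N\lambda\Big),$$
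and let $\Psi(t,\lambda)$ solve $\partial_t\Psi=\Omega\Psi$ with $\Psi(0,\lambda)=I$. This matrix is invertible and holomorphic in $\lambda\neq0$. It is real for real $\lambda$. It is unitary for imaginary $\lambda$, where $\Omega$ is skew-Hermitian. Since $\Omega(t,-\lambda)^T=-\Omega(t,\lambda)$, we also have
$$\Psi(t,-\lambda)^T\,\Psi(t,\lambda)=I. \tag{5}$$

**Lemma 1**

For every $t>0$,
$$\lambda\,\partial_\lambda\Psi=\frac t2L\Psi, \tag{6}$$
$$\Psi=G_-\,e^{t\lambda C/2}=G_+\,e^{-tW/(2\lambda)}Q_0^T. \tag{7}$$
Here $G_-$ is an everywhere invertible entire function of $1/\lambda$, with $G_-(\infty)=I$. Likewise $G_+$ is an everywhere invertible entire function of $\lambda$, with $G_+(0)=Q(t)$.

**Proof**

From $\Omega=\frac12L-N/\lambda$ we get $[\Omega,L]=[C,N]+[B,N]/\lambda$. Equations (1) and (2) then give
$$\partial_t\Big(\frac t2L\Big)=\frac12(L-B)+\frac t2[\Omega,L]=\lambda\,\partial_\lambda\Omega+\frac t2[\Omega,L].$$
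This is where the value $1/t$ of the friction is used. It follows that $\Xi=\lambda\partial_\lambda\Psi-\frac t2L\Psi$ satisfies $\partial_t\Xi=\Omega\Xi$. As $\Xi$ vanishes at $t=0$, (6) holds.

For $0<\tau\le t$ put $\Phi_-(\tau)=\Psi(\tau,\lambda t/\tau)$ and $\Phi_+(\tau)=\Psi(\tau,\lambda\tau/t)$. By (6), their logarithmic derivatives are $\Omega\mp\frac12L$ at the respective arguments, that is,
$$\Phi_-'=-\frac{\tau}{\lambda t}N(\tau)\,\Phi_-,\qquad \Phi_+'=\Big(\frac{\lambda\tau}{t}C+B(\tau)\Big)\Phi_+ . \tag{8}$$

To find their limits as $\tau\to0$, rescale the interval $[0,\tau]$ in the definition of $\Psi$ to $[0,1]$. The coefficient $\tau\Omega$ converges uniformly to $t\lambda C/2$ in the first case, and to $-tN(0)/(2\lambda)$ in the second. Hence
$$\Phi_-(0^+)=e^{t\lambda C/2},\qquad \Phi_+(0^+)=Q_0\,e^{-tW/(2\lambda)}Q_0^T .$$
Let $G_-$ and $G_+$ be the values at $\tau=t$ of the solutions of (8) with initial values $I$ and $Q_0$. They satisfy (7), are invertible, and are entire in $1/\lambda$ and $\lambda$, respectively. For $1/\lambda=0$ the first equation in (8) is trivial. For $\lambda=0$ the second is the equation of $Q$. □

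### 2.2. *Closed-form solution*

The following function depends only on the data and on the initial connection matrix:
$$\Gamma(\lambda)=e^{t\lambda C/2}\,Q_0\,e^{tW/(2\lambda)}=\sum_{n\in\mathbb Z}\Gamma_n\lambda^n,$$
$$(\Gamma_n)_{ij}=(Q_0)_{ij}\sum_{\substack{a,b\ge0\\a-b=n}}\frac{(tc_i/2)^a\,(tw_j/2)^b}{a!\,b!}.$$
For $c_i,w_j>0$, the last sum is $(c_i/w_j)^{n/2}$ times the modified Bessel function of order $n$ at $t\sqrt{c_iw_j}$.

**Theorem 1**

For every orthogonal $Q_0$ and every $t>0$, the block Toeplitz matrix $(\Gamma_{m-n})_{m,n\ge0}$ is invertible on square-summable sequences. The upper-left $p\times p$ block of its inverse is $Q(t)^T$.

**Proof**

Identify sequences with power series in $\lambda$. Let $\mathcal T(F)$ denote multiplication by $F$ on the unit circle, followed by deletion of the negative powers. The matrix in the statement represents $\mathcal T(\Gamma)$.

The identity $\mathcal T(F_1F_2)=\mathcal T(F_1)\mathcal T(F_2)$ holds if $F_1$ has no positive powers or $F_2$ has no negative powers.[2] By (7), $\Gamma=G_-^{-1}G_+$. Therefore $\mathcal T(\Gamma)$ has the inverse $\mathcal T(G_+^{-1})\mathcal T(G_-)$. This operator sends a constant vector $v$ to $G_+^{-1}v$, whose constant term is $Q(t)^Tv$. □

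### 2.3. *A global bound on the learning error*

At a fixed time, (6) is a differential equation in $\lambda$ whose coefficients are the current state. By (7), the growth of its solutions from $\lambda=0$ to $\lambda=\infty$ is prescribed by $Q_0$. The velocity $B$ is skew-symmetric and contributes nothing to the growth of volumes. The prescribed growth can therefore occur only if $N$ is well aligned with $C$.

**Theorem 2**

Let $1\le k<p$ and $\Delta_k(Q_0)\ne0$. For every $t>0$, the solution of (1) satisfies
$$\sum_{j\le k<i}\sqrt{(c_k-c_i)(w_j-w_{k+1})}\;Q_{ij}(t)^2\le\frac{4\,\ell_k(Q_0)}{\pi t}. \tag{9}$$
Repeated eigenvalues and weights are allowed. The constant $4/\pi$ cannot be lowered.

**Proof**

Fix $t$. For real $\lambda>0$, let $\psi(\lambda)$ consist of the first $k$ columns of $\Psi Q_0$. Let $R(\lambda)$ be the orthogonal projector on its range, and define
$$f(\lambda)=\log\mathrm{vol}\,\psi(\lambda)-\frac t2\sum_{j\le k}\Big(\lambda c_j-\frac{w_j}\lambda\Big).$$

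*End values.* The second expression in (7) gives $f(0^+)=0$, because $G_+(0)$ is orthogonal. By the Cauchy–Binet formula, the first $k$ columns of $e^{t\lambda C/2}Q_0$ have volume at least $|\Delta_k(Q_0)|\,e^{t\lambda(c_1+\dots+c_k)/2}$. Since $G_-(\infty)=I$, the first expression in (7) gives
$$\liminf_{\lambda\to\infty}f(\lambda)\ge-\ell_k(Q_0).$$

*Derivative.* By (6), $\lambda\,\partial_\lambda\log\mathrm{vol}\,\psi=\frac t2\mathrm{tr}[RL]$, and $\mathrm{tr}[RB]=0$. Thus
$$-\frac2t\,\lambda f'=\lambda\Big(\sum_{j\le k}c_j-\mathrm{tr}[RC]\Big)+\frac1\lambda\Big(\sum_{j\le k}w_j-\mathrm{tr}[RN]\Big). \tag{10}$$
Write $Q_{ij}=a_{ij}+b_{ij}$, where $a=RQ$ and $b=(I-R)Q$. Since $\mathrm{tr}R=k$, the first bracket in (10) equals
$$\sum_{j\le k}(c_j-c_k)(1-R_{jj})+\sum_{i>k}(c_k-c_i)R_{ii}.$$
As $R_{ii}=\sum_ja_{ij}^2$, it is at least $\sum_{j\le k<i}(c_k-c_i)a_{ij}^2$. The same computation in the basis of the columns of $Q$, with threshold $w_{k+1}$, bounds the second bracket below by $\sum_{j\le k<i}(w_j-w_{k+1})b_{ij}^2$.

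*Integration.* For $\alpha,\beta>0$,
$$\lambda\alpha\,a_{ij}^2+\frac\beta\lambda\,b_{ij}^2\ge\frac{\alpha\beta}{\lambda\alpha+\beta/\lambda}\,Q_{ij}^2,\qquad \int_0^\infty\frac{\alpha\beta}{\lambda\alpha+\beta/\lambda}\,\frac{d\lambda}\lambda=\frac\pi2\sqrt{\alpha\beta}.$$
Apply this with $\alpha=c_k-c_i$ and $\beta=w_j-w_{k+1}$, dropping the terms with $\alpha\beta=0$. Integrating (10) against $d\lambda/\lambda$ proves (9).

*Sharpness.* Let $p=2$, let $Q$ be the rotation by $\phi$, and put $\omega^2=(c_1-c_2)(w_1-w_2)>0$. Rule (1) reads
$$\ddot\phi+\frac{\dot\phi}t+\frac{\omega^2}2\sin2\phi=0,\qquad \phi(0)=\phi_0,\quad\dot\phi(0)=0. \tag{11}$$
As $\phi_0\to0$ with $t$ fixed, $\phi(t)/\phi_0\to J_0(\omega t)$ and $\ell_1(Q_0)/\phi_0^2\to\frac12$. So (9) reduces to the classical Bessel inequality[19] $xJ_0(x)^2\le2/\pi$. Its constant is optimal, since $\limsup_{x\to\infty}xJ_0(x)^2=2/\pi$. □

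The dimension enters (9) only through $\ell_k(Q_0)$. For a uniformly random initial matrix,
$$\mathbb E\,\ell_k(Q_0)\le\frac k2\log(4p). \tag{12}$$
Indeed, represent the initial subspace by a standard Gaussian $p\times k$ matrix $X$ with top square block $X_1$. Then $2\ell_k=\log\det X^TX-\log\det X_1^TX_1$. The first term has mean at most $k\log p$, by the inequalities of Hadamard and Jensen. The second determinant is a product of $k$ chi-square variables, each with mean logarithm at least $\mathbb E\log\chi_1^2>-\log4$.

A *restart* keeps $Q$ and resets both $B$ and the clock to zero. Restarts turn (4) into exponential convergence.

**Corollary 1**

Suppose $\ell_k(Q_0)\le\bar\ell<\infty$, $0<\omega^2\le(c_k-c_{k+1})(w_k-w_{k+1})$ and $0<\varepsilon\le\frac12$. Run (1) for a time $8\bar\ell/(\pi\omega)$, then restart it at intervals of $8/(\pi\omega)$. The error $s_k^2\le\varepsilon$ is reached within total time
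$$\frac8{\pi\omega}\Big(\bar\ell+\log_2\frac1\varepsilon\Big).$$

**Proof**

By (4), the first run ends with $s_k^2\le\frac12$. By (3) and (4), each further run at least halves $s_k^2$. □

## 3. Final States and Learning Curves

Throughout this section $c_1>\dots>c_p$. The weights may be repeated, and $Q_0$ is any orthogonal matrix.

### 3.1. *The final state of every trajectory*

Gaussian elimination gives the Bruhat decomposition
$$Q_0=KPT,$$
with $K$ unit lower triangular, $T$ invertible upper triangular, and $P$ a uniquely determined permutation matrix. Fix such a decomposition and put
$$D=PWP^T=\mathrm{diag}(d_1,\dots,d_p).$$

**Theorem 3**

If the $c_i$ are distinct, then for every $Q_0$,
$$B(t)\to0,\qquad N(t)\to D\qquad(t\to\infty).$$
If the weight $w_j$ is not repeated, the $j$th column of $Q(t)$ converges to $Pe_j$ or to $-Pe_j$. The criterion tends to its global minimum if and only if $\Delta_k(Q_0)\neq0$ for every $k$ with $w_k>w_{k+1}$.

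**Proof**

Define
$$\Theta=\frac t2\Big(\lambda C-\frac D\lambda\Big),\qquad \Lambda=\lambda C+\frac D\lambda,\qquad Y=\Psi Ke^{-\Theta}.$$

*A bound uniform in time.* From (7) and $Q_0^TK=T^{-1}P^T$,
$$Y=G_-\big(e^{t\lambda C/2}Ke^{-t\lambda C/2}\big)e^{tD/(2\lambda)}=G_+\big(e^{-tW/(2\lambda)}T^{-1}e^{tW/(2\lambda)}\big)P^Te^{-t\lambda C/2}.$$
By triangularity and the ordering of the $c_i$ and $w_j$, both bracketed matrices and their inverses are bounded for $\mathrm{Re}\,\lambda\ge0$, $\lambda\ne0$. Use the first expression for $|\lambda|\ge1$ and the second for $|\lambda|\le1$. This shows that, for each fixed $t$, both $Y$ and $Y^{-1}$ are bounded in the right half-plane.

On the imaginary axis, $\Psi$ and $e^{-\Theta}$ are unitary. The maximum principle for bounded holomorphic functions on a half-plane therefore gives
$$\|Y\|\le\|K\|,\qquad\|Y^{-1}\|\le\|K^{-1}\|\qquad(\mathrm{Re}\,\lambda\ge0,\ \lambda\ne0), \tag{13}$$
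for all $t$. Also, (6) becomes
$$LY-Y\Lambda=\frac2t\,\lambda\,\partial_\lambda Y. \tag{14}$$

*Limit points.* By (2), $B$ is bounded. By (13) and Montel's theorem, every sequence of times tending to infinity has a subsequence along which $N$ and $B$ converge, and $Y$ converges locally uniformly in $\mathrm{Re}\,\lambda>0$, together with its derivative. Denote the limits by the subscript $\infty$. Then $Y_\infty$ obeys (13), and (14) gives $L_\infty=Y_\infty\Lambda Y_\infty^{-1}$.

Let $\Lambda_i=\lambda c_i+d_i/\lambda$, and consider the rational matrix functions
$$\Pi_i(\lambda)=\prod_{j\ne i}\frac{L_\infty(\lambda)-\Lambda_j(\lambda)I}{\Lambda_i(\lambda)-\Lambda_j(\lambda)}.$$
In the right half-plane, $\Pi_i=Y_\infty e_ie_i^TY_\infty^{-1}$ is bounded. From $L_\infty(-\lambda)=-L_\infty(\lambda)^T$ we get $\Pi_i(-\lambda)=\Pi_i(\lambda)^T$, so $\Pi_i$ is bounded in the left half-plane too. It thus has no pole on the Riemann sphere and is constant. Letting $\lambda\to\infty$ gives $\Pi_i=e_ie_i^T$.

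Hence $Y_\infty$ is diagonal and $L_\infty=\Lambda$, that is, $B_\infty=0$ and $N_\infty=D$. This holds for every limit point, which proves convergence.

*Consequences.* If $w_j$ is not repeated, the projector on the $j$th column of $Q$ is a fixed polynomial in $N$. It converges to the projector on $Pe_j$, and the sign of the column is eventually fixed by continuity.

The minimum of $U$ is $-\frac12\mathrm{tr}[CW]$. Since the $c_i$ are distinct, $\mathrm{tr}[CD]=\mathrm{tr}[CW]$ only if $D=W$. This means that $P$ preserves $\{1,\dots,k\}$ whenever $w_k>w_{k+1}$. Finally, $P$ preserves that set if and only if $\Delta_k(Q_0)=\Delta_k(P)\Delta_k(T)$ is non-zero. □

The set of initial matrices leading to a given spurious state is thus a union of Bruhat cells. It depends on the ordering of the eigenvalues and weights, but not on their sizes.

### 3.2. *The asymptotic learning curve*

The energy in excess of the final state is
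$$\mathcal E(t)=\tfrac14\|B\|_F^2+\tfrac12\mathrm{tr}[C(D-N)].$$
For all but finitely many $\sigma>0$, the numbers $h_i(\sigma)=c_i-d_i/\sigma^2$ are distinct. For such $\sigma$, let $r_i(\sigma)$ be the distance from the $i$th column of $K$ to the span of the columns $j$ with $h_j(\sigma)<h_i(\sigma)$. Each $r_i$ is a positive step function. It equals 1 for large $\sigma$, because $K$ is unit lower triangular. The integral below is therefore a finite sum.

**Theorem 4**

If the $c_i$ are distinct, then for every $Q_0$,
$$\lim_{t\to\infty}t\,\mathcal E(t)=\frac2\pi\int_0^\infty\sum_{i=1}^pc_i\log r_i(\sigma)\,d\sigma. \tag{15}$$

**Proof**

Take a subsequence of times as in the preceding proof, with $Y_\infty=\mathrm{diag}(y_1,\dots,y_p)$. Direct expansion gives $\mathrm{tr}L^2-\mathrm{tr}\Lambda^2=-4\mathcal E$. By (14), $Y^{-1}LY=\Lambda+\frac2tY^{-1}\lambda\partial_\lambda Y$. Squaring and taking traces, we obtain along the subsequence
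$$t\,\mathcal E\to-\sum_i(\lambda^2c_i+d_i)\frac{y_i'(\lambda)}{y_i(\lambda)}\qquad\text{for every }\lambda>0. \tag{16}$$

We now find the boundary values of $|y_i|$. Fix $\sigma$ with distinct $h_j(\sigma)$. Let $S$ index the $k$ smallest of them, and let $Y_S$ be the exterior product of the corresponding columns of $Y$. Choose a disc about $\mathrm i\sigma$, not containing 0, on which the order of the $h_j(|\lambda|)$ is constant.

On the right half of the disc, $Y_S$ is bounded uniformly in $t$ by (13). On the left half we use (5), in the form
$$Y(\lambda)=Y(-\lambda)^{-T}\,e^{\Theta}K^TKe^{-\Theta}.$$
The first factor is bounded by (13). The minor of $e^{\Theta}K^TKe^{-\Theta}$ with rows $S'$ and columns $S$ is a fixed minor of $K^TK$ times a number of modulus
$$\exp\Big[\frac t2\,\mathrm{Re}\,\lambda\,\Big(\sum_{j\in S'}h_j(|\lambda|)-\sum_{j\in S}h_j(|\lambda|)\Big)\Big]\le1 .$$
So $Y_S$ is uniformly bounded on the whole disc. By Vitali's theorem it converges there, along the subsequence, to a holomorphic function.

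On the imaginary axis, $\|Y_S\|$ equals the volume of the columns $S$ of $K$, for all $t$. Hence $\prod_{j\in S}|y_j(\lambda)|$ tends to that volume as $\lambda\to\mathrm i\sigma$ from the right. Dividing these relations for consecutive $k$ gives $|y_i(\lambda)|\to r_i(\sigma)$. The same holds at $-\mathrm i\sigma$, since $y_i$ is real on the real axis.

By (13), $\log|y_i|$ is a bounded harmonic function. Poisson's formula gives
$$\log|y_i(\lambda)|=\frac2\pi\int_0^\infty\frac{\lambda}{\lambda^2+\sigma^2}\log r_i(\sigma)\,d\sigma\qquad(\lambda>0).$$
Thus $\lambda^2y_i'/y_i\to-\frac2\pi\int_0^\infty\log r_i\,d\sigma$ as $\lambda\to\infty$. Substitution in (16) gives the value (15), which does not depend on the subsequence. □

### 3.3. *A case-study on a single neuron*

Let $q=1$ and $w_1=1$, and let $x$ be the initial weight vector. By Theorem 3, the neuron converges to $\pm e_i$, where $i$ is the first index with $x_i\ne0$.

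Suppose $x_1\neq0$, and put $S_i=x_1^2+\dots+x_i^2$. Theorem 2 bounds the weight vector $m(t)$ at all times:
$$\sum_{i\ge2}\sqrt{c_1-c_i}\;m_i(t)^2\le\frac4{\pi t}\log\frac1{|x_1|}.$$

The first column of $K$ is $x/x_1$, and its columns $1,i+1,\dots,p$ have volume $\sqrt{S_i}/|x_1|$. So, for $i\ge2$, we have $r_i=\sqrt{S_{i-1}/S_i}$ when $\sigma<(c_1-c_i)^{-1/2}$, and $r_i=1$ otherwise. Since $\prod_ir_i=\det K=1$, Theorem 4 gives
$$\lim_{t\to\infty}t\,\mathcal E(t)=\frac1\pi\sum_{i=2}^p\sqrt{c_1-c_i}\,\log\frac{S_i}{S_{i-1}}.$$
For $p=2$ this is $\frac{2\omega}\pi\log(1/|\cos\phi_0|)$, in agreement with the known amplitude formula[9] for the pendulum equation (11).

## 4. Implementation Issues

Continuous time can be rescaled at will, so a claim about the speed of learning should also be proved for an algorithm. We now give a discretization that retains an auxiliary linear system. It treats principal subspace learning, with $q<p$ and equal weights.

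### 4.1. *A discrete-time counterpart*

Let $C\succeq0$, choose a step-size $\eta>0$, and put $A=I+\eta C$. As the force we take the gradient of $\frac12\log\det(M^TAM)$. This is a determinant criterion of the type introduced by Xu,[22] which appears among the first-order examples of Ref. 7. Starting from $M_0^TM_0=I_q$ and $B_0=0$, define
$$\begin{aligned}F_n&=AM_n(M_n^TAM_n)^{-1},\\ (n+1)B_{n+1}&=nB_n+(2n+1)(F_nM_n^T-M_nF_n^T),\\ M_{n+1}&=(I-B_{n+1})^{-1}(I+B_{n+1})M_n .\end{aligned} \tag{17}$$
The Cayley factor is orthogonal, so $M_n^TM_n=I_q$ for all $n$. Formally, (17) tends to (1) as $\eta\to0$, with $t=2n\sqrt\eta$. For one neuron it is a non-autonomous variant of V. Adler's discretization of the Neumann system; see Ref. 17.

**Theorem 5**

Suppose $C\succeq0$, $\gamma=c_q-c_{q+1}>0$, $0<\eta c_1\le1/60$ and $\Delta_q(M_0)\ne0$. Then, for every $n\ge0$,
$$s_q(M_n)^2\le\frac{25\,\ell_q(M_0)}{(2n+1)\sqrt{\eta\gamma}}. \tag{18}$$

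**Proof**

Write $a_i=1+\eta c_i$, $g=\eta\gamma/a_1\le1/60$ and $\ell=\ell_q(M_0)$. Let $E$ be the projector on the last $p-q$ coordinates, and put $s(n)=s_q(M_n)=\|EM_n\|_F$.

*Step 1: Algebraic identities.* Since $M_n^TF_n=I$, the matrix $F_nM_n^T-M_nF_n^T$ anticommutes with the reflection $2M_nM_n^T-I$. The Cayley factor commutes with $B_{n+1}$. By induction, both $B_n$ and $B_{n+1}$ anticommute with $2M_nM_n^T-I$.

Define $Z_n=(I-B_n)M_n$, so that $Z_{n+1}=(I+B_{n+1})M_n$. For fixed $n$ abbreviate $M=M_n$, $F=F_n$, $X=nZ_n$ and $\tilde X=(n+1)Z_{n+1}$. Anticommutation and (17) give
$$\begin{gathered}M^TX=nI,\qquad M^T\tilde X=(n+1)I,\qquad X+\tilde X=(2n+1)F,\\ nB_n=MX^T-XM^T,\qquad (n+1)B_{n+1}=\tilde XM^T-M\tilde X^T.\end{gathered} \tag{19}$$
With $V_n=B_nM_n$, we also have $Z_n^TZ_n=I+V_n^TV_n$. Put $v(n)=\|V_n\|_F$.

*Step 2: A bound on the velocity.* By (19),
$$(\tilde X-X)^TA^{-1}(\tilde X+X)=(2n+1)(M^TAM)^{-1}.$$
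Taking symmetric parts and summing, we get for $n\ge1$
$$Z_n^TA^{-1}Z_n=\frac1{n^2}\sum_{k<n}(2k+1)(M_k^TAM_k)^{-1}. \tag{20}$$
The right side is at most $I$, so $I\preceq Z_n^TZ_n\preceq a_1I$.

Let $\alpha=\sum_{j\le q}1/a_j$, the sum of the $q$ smallest eigenvalues of $A^{-1}$. The matrix $Z_nZ_n^T$ exceeds the projector on its range by a positive semidefinite matrix of trace $v(n)^2$. Hence the trace of (20) is at least $\alpha+v(n)^2/a_1$. On the other hand,
$$\mathrm{tr}\,(M_k^TAM_k)^{-1}\le\mathrm{tr}[M_k^TA^{-1}M_k]\le\alpha+(1-1/a_1)\,s(k)^2 .$$
Therefore
$$v(n)^2\le\frac{\eta c_1}{n^2}\sum_{k<n}(2k+1)\,s(k)^2. \tag{21}$$

*Step 3: The auxiliary linear system.* For complex $m$ with $\mathrm{Re}\,m\ge-\frac12$, define
$$\psi_{0,m}=A^mM_0,\qquad \psi_{n+1,m}=\Big(I-\frac{2n+1}{m+n+1}M_nF_n^T\Big)\psi_{n,m}.$$
The analogue of (6) is that, for integers $m\ge1$,
$$L_{n,m}\,\psi_{n,m}=A\,\psi_{n,m-1},\qquad L_{n,m}=I-\frac nmB_n-\frac{n^2}{m^2}Z_nZ_n^T. \tag{22}$$
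This is clear for $n=0$. By (19),
$$m^2L_{n,m}=(mI+XM^T)(mI-MX^T),$$
$$m^2L_{n+1,m}=(mI-\tilde XM^T)(mI+M\tilde X^T).$$
It follows that
$$L_{n+1,m}\Big(I-\frac{2n+1}{m+n+1}MF^T\Big)=\Big(I-\frac{2n+1}{m+n}FM^T\Big)L_{n,m},$$
because both sides equal $m^{-2}(mI-\tilde XM^T)(mI-MX^T)$. Together with $FM^TA=AMF^T$, this proves (22) by induction on $n$.

Next we show that $\psi_{n+1,n}=0$. For $n=0$ this follows from $F_0^TM_0=I$. If $\psi_{n,n-1}=0$, then $L_{n,n}\psi_{n,n}=0$ by (22). The factor $nI+XM^T$ has eigenvalues $n$ and $2n$, so $(nI-MX^T)\psi_{n,n}=0$. The columns of $\psi_{n,n}$ thus lie in the range of $M$, which $I-MF^T$ annihilates. Consequently,
$$\psi_{n,m}=0\qquad(m=0,\dots,n-1). \tag{23}$$

*Step 4: End values.* Fix $n\ge1$ and put $z=m+\frac12$. Let $\beta_k(z)=(z-k-\frac12)/(z+k+\frac12)$, and let $\hat\Pi_k$ be the orthogonal projector on the range of $A^{1/2}M_k$. The definition of $\psi$ reads
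$$A^{1/2}\psi_{n,m}=b_{n-1}(z)\cdots b_0(z)\,A^zM_0,\qquad b_k=I-(1-\beta_k)\hat\Pi_k .$$
The $b_k$ are contractions for $\mathrm{Re}\,z\ge0$. They are unitary on the imaginary axis and tend to $I$ at infinity. For real $m\geq n$ they are invertible, so $\psi_{n,m}$ has rank $q$.

Let $H(z)$ be the exterior product of the columns of $A^{1/2}\psi_{n,m}$, divided by $(a_1\cdots a_q)^z(\beta_0\cdots\beta_{n-1})^q$. By (23), the zeros of the $\beta_k$ produce no poles. Thus $H$ is holomorphic and bounded in the right half-plane, with norm 1 on its boundary. The maximum principle and the Cauchy–Binet formula give
$$\|H(z)\|\le1,\qquad \liminf_{z\to+\infty}\|H(z)\|\ge e^{-\ell}. \tag{24}$$

*Step 5: The loss in one increment of $m$.* Let $m>m_0=\lceil n/\sqrt g\,\rceil$ be an integer and put $\epsilon=n/m$, so that $\epsilon^2\le g$. With $\nu_m=\mathrm{vol}(A^{1/2}\psi_{n,m})$, the product of the $\beta_k$ telescopes and gives
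$$\delta_m:=\log\frac{\|H(m-\frac12)\|}{\|H(m+\frac12)\|}=\log\frac{\nu_{m-1}}{\nu_m}+\log\frac{a_1\cdots a_q}{(1-\epsilon^2)^q}.$$

Let the columns of $O$ be an orthonormal basis of the range of $\psi_{n,m}$. Put $R=OO^T$, $Z=Z_n$ and $V=V_n$. The Cauchy–Schwarz inequality for exterior products gives
$$\nu_m\nu_{m-1}\ge|\det(\psi_{n,m}^TA\psi_{n,m-1})|.$$
Adding a real skew-symmetric matrix to a positive definite one cannot decrease its determinant. Hence, by (22),
$$\frac{\nu_{m-1}}{\nu_m}\ge\frac{|\det(O^TL_{n,m}O)|}{\det(O^TAO)}\ge\frac{\det(I-\epsilon^2Z^TRZ)}{\det(O^TAO)}.$$
With $G=I-Z^TRZ=Z^T(I-R)Z-V^TV$, we obtain
$$\delta_m\ge\log\frac{a_1\cdots a_q}{\det(O^TAO)}+\log\det\Big(I+\frac{\epsilon^2}{1-\epsilon^2}G\Big). \tag{25}$$

Put $\xi=\|EO\|_F$ and $\zeta=\|(I-R)Z\|_F$. For the first term of (25), let $A'=\mathrm{diag}(\max(a_i,a_q))$. Then $A\preceq A'-\eta\gamma E$, $A'\preceq a_1I$ and $\det(O^TA'O)\le a_1\cdots a_q$. By concavity of $\log\det$, the first term is at least $g\xi^2\ge\epsilon^2\xi^2$.

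For the second term, every eigenvalue $u$ of $G$ lies in $[-1,1]$ by Step 2. The inequality $\log(1+x)\ge x/(1+x)$ gives
$$\log\Big(1+\frac{\epsilon^2u}{1-\epsilon^2}\Big)\ge\frac{\epsilon^2u}{1-\epsilon^2(1-u)}\ge\epsilon^2\big(u-\max(-u,0)\big),$$
because the denominator lies in $[\frac12,1]$. We have $\mathrm{tr}\,G=\zeta^2-v(n)^2$. Since $G\succeq-V^TV$, the moduli of its negative eigenvalues sum to at most $v(n)^2$. The second term is therefore at least $\epsilon^2(\zeta^2-2v(n)^2)$.

Finally, $M_n=Z+V$ gives
$$s(n)\le\|ERM_n\|_F+\|(I-R)M_n\|_F\le\xi+\zeta+v(n).$$
Combining these estimates,
$$\delta_m\ge\frac{n^2}{m^2}\Big(\frac{s(n)^2}3-3v(n)^2\Big). \tag{26}$$

*Step 6: Summation.* By (24), the partial sums of $\sum_{m>m_0}\delta_m$ have upper limit at most $\ell$. Also,
$$\sum_{m>m_0}\frac{n^2}{m^2}\ge\frac{n^2}{m_0+1}\ge\frac{n\sqrt g}{1+2\sqrt g}\ge\frac34\,n\sqrt g .$$
Hence (26) implies
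$$s(n)^2\le9v(n)^2+\frac{4\ell}{n\sqrt g}. \tag{27}$$

We prove $(2n+1)s(n)^2\le24\ell/\sqrt g$ by induction. For $n=0$ it follows from (3). If it holds for all $k<n$, then (21) gives $v(n)^2\le0.4\,\ell/(n\sqrt g)$, and (27) gives $s(n)^2\le8\ell/(n\sqrt g)$. As $2n+1\le3n$, the induction is complete. Since $24\sqrt{a_1}\le25$, (18) follows. □

### 4.2. *Efficient representation and computation*

The matrix $B_n$ need not be formed. By (19), $(I-B_{n+1})Z_{n+1}=M_nZ_{n+1}^TZ_{n+1}$, so (17) is equivalent to
$$Z_{n+1}=\frac{(2n+1)F_n-nZ_n}{n+1},\qquad M_{n+1}=2Z_{n+1}(Z_{n+1}^TZ_{n+1})^{-1}-M_n .$$
One step takes one product $CM_n$ and $O(pq^2)$ further operations, with $O(pq)$ working storage. Under the hypotheses of Theorem 5, both $q\times q$ matrices to be inverted have their eigenvalues in $[1,61/60]$.

Restarts work as in Corollary 1. Given $\bar\ell\ge\ell_q(M_0)$, a first run of $\lceil25\bar\ell/\sqrt{\eta\gamma}\,\rceil$ steps gives $s_q^2\le\frac12$. Each further run of $\lceil25/\sqrt{\eta\gamma}\,\rceil$ steps at least halves $s_q^2$. With $\eta=1/(60c_1)$, the error $s_q^2\le\varepsilon\le\frac12$ is thus reached in
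$$O\Big(\sqrt{c_1/\gamma}\;\big(\bar\ell+\log(1/\varepsilon)\big)\Big)$$
steps. For a uniformly random start, (12) and Markov's inequality allow $\bar\ell=5q\log(4p)$ with probability at least 0.9. The gap and $\bar\ell$ are needed only to schedule the restarts; iteration (17) does not use them.

## 5. Conclusions

With friction $1/t$ and zero initial velocity, mechanical learning of principal components has an explicit solution and a sharp global error bound. For distinct eigenvalues, the final state and the leading term of the learning curve are explicit functions of the initial connection matrix. For subspace learning, the bound carries over, with a larger constant, to an algorithm that keeps the connection matrix exactly orthonormal.

The proofs depend on the friction law and on the special form of the criteria. They do not cover constant friction, sample-by-sample learning or kurtosis-based criteria. A discrete-time counterpart for unequal weights also remains to be found.
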